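# UNIVERSAL ESTIMATION OF THE DENSITY QUANTILE FUNCTION: EXACT WINDOW CONDITIONS AND AN IMPOSSIBILITY THEOREM

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* We ask when the reciprocal of the density quantile function can be estimated, almost surely at almost every point, with no assumption on the distribution. Let the observations be independent, let $m_n/n$ decrease to zero and let $m_n/\log n\to\infty$. Then some estimator based on the order statistics within $m_n$ ranks of the sample quantile does this if and only if $\liminf m_n/\sqrt n>0$. Without monotonicity the exact condition is a covering condition. It follows that, for every distribution, the bootstrap of the sample quantile is strongly consistent at almost every level. Under growth and monotonicity assumptions on $m_n$, exact conditions are also found for $\phi$-mixing sequences with arbitrary rate and for fractional Gaussian noise with long memory. Finally, over the class of stationary absolutely regular sequences on $[0,1]$ with conditional densities between $1/2$ and $2$, the density can be estimated almost everywhere, but no estimator of the density quantile function is even weakly consistent almost everywhere.

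*AMS (2020) subject classification:* 62G30, 62G05, 62G20, 60F15, 42B25.

*Key words and phrases:* Density quantile function, universal consistency, order statistics, bootstrap, $\phi$-mixing, absolute regularity, tangential convergence.

## 1. Introduction

Let $Q=F^{-1}$ be the quantile function of a distribution function $F$. Being monotone, $Q$ has a finite derivative $q(p)$ at almost every $p\in(0,1)$. If $F$ has a density $f$, then $1/q$ agrees almost everywhere with the *density quantile function* $f(F^{-1}(p))$ of Parzen (1979). Tukey (1965) introduced $q$ in a paper asking which part of the sample contains the information. We ask that question about $q$ itself.

Babu (1986) estimated $q(p)$ from the order statistics next to the sample quantile. He obtained limit laws for independent observations and almost sure bounds for $\phi$-mixing observations with $\sum\phi^{1/2}(j)<\infty$, and he remarked on an extension to strong mixing. His $F$ has at least two continuous derivatives. Related estimators were studied by Siddiqui (1960), Bloch and Gastwirth (1968), Falk (1986), Csörgő, Horváth and Deheuvels (1991), Cheng (1995), Franguridi (2022), and Jacobsen and Neumeyer (2026). As far as we know, all this work assumes at least that $q$ is continuous at the points considered.

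Density estimation needs no such assumption. For independent observations with any density, the moving window estimator with bandwidth $m_n/n\to0$ converges almost surely at almost every point once $m_n/\log n\to\infty$ (Devroye and Györfi, 1985). We show that the density quantile function behaves differently. The reason is that the window is centred at the sample quantile. It may therefore approach $Q(p)$ tangentially, at a distance much larger than its own length.

Theorem 1 treats any stationary ergodic sequence and any windows for which difference quotients work under the uniform distribution. It gives a necessary and sufficient condition for some estimator with these windows to work for every $F$. Theorem 2 makes the condition explicit in the independent case. For $m_n/n$ decreasing to zero, the results of Sections 2 and 3 read as follows.

| Observations | Further assumptions | Exact condition |
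|---|---|---|
| Independent | $m_n/\log n\to\infty$ | $\sqrt n=O(m_n)$ |
| $\phi$-mixing, any rate | $m_n$ nondecreasing, $m_n\ge n^\gamma$ for some $\gamma>0$ | $\sigma_n(p)=O(m_n)$ for almost every $p$ |
| Monotone functions of fractional Gaussian noise, $1/2<H<1$ | $m_n/\log n\to\infty$ | $n^H=O(m_n)$ |

Here $\sigma_n(p)$ is the standard deviation of the number of observations below the $p$-th quantile when $F$ is continuous.

In Section 4 the estimator may use the whole sample. We give a class of strongly mixing sequences over which $f$ can be estimated almost everywhere and $F^{-1}$ uniformly, while no estimator of their composition is consistent almost everywhere. Adams and Nobel (1998) showed that the density cannot be estimated over all ergodic sequences. Our class lies inside that of Györfi (1981), where it can.

The closest result on quantiles is that of Deheuvels (1997), who found that local increments of the *uniform* quantile and empirical processes can have different almost sure rates. The analytic models for our conditions are the theorems of Littlewood (1927) and Nagel and Stein (1984) on tangential limits, and of Bellow, Jones and Rosenblatt (1990) on moving averages. Here the approach regions are random and vary with $p$, and necessity is proved for arbitrary, possibly nonlinear, estimators.

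We now fix the notation. Let $\{U_i\}$ be a strictly stationary ergodic sequence of uniform variables on $(0,1)$, and let $X_i=Q(U_i)$. Every stationary ergodic sequence has this form, after independent randomization at the atoms of $F$. Let $V_n$ and $F_n$ be the empirical distribution functions of the first $n$ of the $U_i$ and of the $X_i$. Put $G_n=V_n^{-1}$, extended by constants outside $(0,1)$. Then $F_n^{-1}=Q\circ G_n$, $G_n(p)\to p$ a.s., and
$$G_n(t)\le x\iff t\le V_n(x),\qquad 0<t<1. \tag{1}$$

We write $|A|$ for the Lebesgue measure of $A$, $V_n(J)$ for the empirical measure of $J$, and $\ll$ for inequality up to a constant. Let $\mu$ be the product of Lebesgue measure and $P$ on $(0,1)\times\Omega$. Thus "$\mu$-a.e." means almost surely at almost every $p$.

A sequence of *windows* is a sequence $b_n\to0$ with $1\le m_n=nb_n\to\infty$. We call it *regular* if, $\mu$-a.e.,
$$\frac{G_n(p+tb_n)-G_n(p)}{b_n}\to t\quad\text{for all real }t. \tag{2}$$
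Two lemmas will be used to verify regularity.

**Lemma 1:** *Suppose that for every $\eta>0$ and every compact $\Gamma\subset(0,1)$ we have $\max|V_n(J)-|J||=o(b_n)$ a.s., the maximum being over the cells $J=(i\eta b_n,(i+1)\eta b_n]\subset\Gamma$. Then a.s. (2) holds for all $p$.*

*Proof:* Approximate an interval from inside and outside by unions of cells, and let $\eta\to0$ through the rationals. This gives a.s. $V_n(J)=|J|+o(b_n)$, uniformly over intervals of length $O(b_n)$ in any compact subset of $(0,1)$, including single points. Hence $V_n(G_n(p)+sb_n)=p+sb_n+o(b_n)$ for every $s$. Now use (1). ∎

**Lemma 2:** *Let $m_n/\log n\to\infty$. Suppose that, given the past, $\xi_i$ has a density $g_i$ bounded by a constant $C$ on a set $\Gamma$. For each $n$ take $O(n)$ nonrandom intervals $J\subset\Gamma$ of length at most $Kb_n$. Then*
$$\max_J\Big|\sum_{i\le n}\Big(1_J(\xi_i)-\int_Jg_i\Big)\Big|=o(m_n)\quad a.s.$$

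*Proof:* Each sum is a martingale with increments bounded by $1$ and total conditional variance at most $CKm_n$. By the inequality of Freedman (1975), its modulus exceeds $\theta m_n$ with probability at most $2\exp(-\theta^2m_n/(2CK+2\theta))$. Apply the Borel–Cantelli lemma. ∎

## 2. Universal density quantile estimation

An *estimator* $T_n(p)$ is a Borel function of $(p,X_1,\dots,X_n)$. It has *window* $b_n$ if it depends only on $p$ and the order statistics $F_n^{-1}(t)$, $|t-p|\le b_n$. No linearity or invariance is required, and the law of $\{U_i\}$ may be known to the statistician.

*Definition.* The *shadow* of a bounded open interval $I$ is
$$S(I)=\{(p,\omega):\ G_n(p)\in I\text{ for some }n\text{ with }b_n\le|I|\}.$$
Note that $S(I)$ increases with $I$.

**Theorem 1:** *For regular windows the following are equivalent.*

(a) *There are estimators $T_n$ with windows $b_n$ such that $T_n\to q$ $\mu$-a.e. for every $F$ whose density takes only the values $1/2$ and $1$ on an interval and vanishes elsewhere.*

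(b) *For every distribution function $F$ we have, $\mu$-a.e.,*
$$\frac{F_n^{-1}(p+tb_n)-F_n^{-1}(p)}{b_n}\to t\,q(p)\quad\text{for all real }t. \tag{3}$$

(c) *For every $\varepsilon>0$ there are a set $\Lambda$ with $\mu(\Lambda)>1-\varepsilon$ and a constant $C$ such that $\mu(\Lambda\cap S(I))\le C|I|$ for all bounded open intervals $I$.*

We call such windows *adequate*. By monotonicity, (3) is locally uniform in $t$. It therefore gives the convergence to $q(p)$ of every kernel estimator $b_n^{-1}\int K((t-p)/b_n)\,dF_n^{-1}(t)$ for which $K$ is Riemann integrable, has compact support and has integral one.

*Proof:* Taking $t=1$ shows that (b) implies (a).

*(c) implies (b).* We sum over the gaps of a closed set, as in the theory of the Marcinkiewicz integral (Stein, 1970, Chapter I). Fix $F$ and $\varepsilon<1/2$. By the theorems of Egorov and Lusin there is a compact $\Gamma\subset(0,1)$ with $|\Gamma|>1-\varepsilon$ such that $q|_\Gamma$ is continuous and
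$$Q(x)-Q(y)=q(y)(x-y)+o(|x-y|)\quad\text{as }x\to y,\text{ uniformly in }y\in\Gamma. \tag{4}$$
Let $I_1,I_2,\dots$ be the components of $(0,1)\setminus\Gamma$. Then $\sum_j\mu(\Lambda\cap S(I_j))\le C$. So almost every $(p,\omega)\in\Lambda$ lies in only finitely many $S(I_j)$.

Almost every $p\in\Gamma$ is at a positive distance from each fixed $I_j$, and $G_n(p)\to p$. Hence, for almost every $(p,\omega)\in\Lambda$ with $p\in\Gamma$ and all large $n$, the point $G_n(p)$ lies either in $\Gamma$ or in a component shorter than $b_n$. Choose $y_n\in\Gamma$ with $|y_n-G_n(p)|\le b_n$. Applying (4) twice at $y_n$ and using (2), we get
$$Q(G_n(p+tb_n))-Q(G_n(p))=q(y_n)tb_n+o(b_n).$$
Since $q(y_n)\to q(p)$, (3) holds on a set of measure at least $1-2\varepsilon$. Let $\varepsilon\to0$.

*(a) implies (c).* Suppose (c) fails for some $\varepsilon$. We begin with an exhaustion argument in the manner of Nikishin (1970). Put $C_j=10\cdot2^j/\varepsilon$. For each $j\ge1$, go through a list of all open intervals with rational end points. Keep $I$ if the part of $S(I)$ not covered by the shadows already kept for this $j$ has measure greater than $C_j|I|$. Let $\Sigma_j$ be the union of the kept shadows.

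The kept intervals have total length at most $1/C_j$. Also $\mu(S(I)\setminus\Sigma_j)\le C_j|I|$ for all rational intervals, and hence for all bounded open intervals. As (c) fails, $\mu(\Sigma_j)\ge\varepsilon$.

Let $5I$ be the interval concentric with $I$ and five times as long. Let $B$ be the union of the $5I$ over all kept intervals and all $j$. Then $|B|\le\varepsilon/2$, so
$$\Sigma=\{(p,\omega)\in\limsup_j\Sigma_j:\ p\notin B\}$$
has measure at least $\varepsilon/2$.

Put $Q_0(u)=u+|B\cap(0,u)|$ and $Q_1(u)=2u$. For every real $z$, both $z+Q_0$ and $z+Q_1$ are quantile functions of distributions allowed in (a). Write $T_n[Q]$ for the value of the estimator at $(p,\omega)$ when $X_i=Q(U_i)$. By Fubini's theorem we can fix a point $(p,\omega)\in\Sigma$ at which (2) holds and
$$T_n[z+Q_0]\to1,\qquad T_n[z+Q_1]\to2\qquad\text{for almost every }z. \tag{5}$$

This point lies in infinitely many $\Sigma_j$, and $1/C_j\to0$. So for infinitely many $n$ there is a kept interval $I$ with $G_n(p)\in I$ and $b_n\le|I|$. When such an $n$ is large, (2) gives $G_n(t)\in5I$ for $|t-p|\le b_n$. On $5I\cap(0,1)$ we have $Q_0=Q_1-c_n$ with a constant $c_n\in[0,1]$. Because $T_n$ has window $b_n$,
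$$T_n[z+Q_0]=T_n[z-c_n+Q_1]\quad\text{for all }z.$$
Regard both sides as functions of $z\in[0,1]$. By (5) and the translation invariance of Lebesgue measure, along these $n$ the left side tends to $1$ in measure and the right side tends to $2$ in measure. This is a contradiction. ∎

For independent observations, (c) can be read off from the windows. Let $N(\ell)$ be the least number of closed intervals of length $\ell^2$ needed to cover the set $\{1/n:\ b_n\le\ell\}$.

**Theorem 2:** *Let the $U_i$ be independent and let $m_n/\log n\to\infty$. Then the windows are regular, and they are adequate if and only if*
$$\sup_{\ell>0}N(\ell)<\infty. \tag{6}$$
*Condition (6) holds if $\liminf m_n/\sqrt n>0$. If $b_n$ is nonincreasing, the converse is true as well.*

Necessity rests on the next lemma.

**Lemma 3:** *Let the $U_i$ be independent, and suppose that $M\ge1$, $\ell\ge1/n$ and $1/n-1/n'\ge M\ell^2$. Then, with an absolute constant,*
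$$\mu\{|G_n(p)-G_{n'}(p)|\le\ell\}\ll M^{-1/4}.$$

*Proof:* Put $x=G_{n'}(p)$, $W=nV_n(x)$ and $R=\#\{i\le n:|U_i-x|\le\ell\}$. By (1), the event in question implies $|W-np|\le R$.

Under $\mu$, the point $x$ is chosen uniformly from $U_1,\dots,U_{n'}$. So $\int R\,d\mu\le n(1/n'+2\ell)\le3n\ell$, and $\mu(R>Ln\ell)\le3/L$ for $L\ge1$.

For fixed $p$ put $\pi=\lceil n'p\rceil/n'$. The variable $W$ is hypergeometric, with variance
$$\pi(1-\pi)\frac{n(n'-n)}{n'-1}\ge\pi(1-\pi)Mn^2\ell^2.$$
The hypergeometric law is log-concave. Every atom of a log-concave law on the integers is at most the reciprocal of its standard deviation (Bobkov, Marsiglietti and Melbourne, 2022, Theorem 1.1). So for $\pi<1$,
$$P(|W-np|\le Ln\ell)\le3L\,(M\pi(1-\pi))^{-1/2}.$$
The integral of $(\pi(1-\pi))^{-1/2}$ over $\{p:\pi<1\}$ is bounded by an absolute constant. The set $\{p:\pi=1\}$ has length $1/n'\le1/M$, since $1/n\ge M\ell^2\ge M/n^2$. Take $L=M^{1/4}$. ∎

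*Proof of Theorem 2:* Regularity follows from Lemmas 1 and 2.

Assume (6), and let $I=(x,y)$ have length $\ell$. Divide $\{n:b_n\le\ell\}$ into $N(\ell)$ groups, in each of which $1/n$ varies by at most $\ell^2$. Consider one group, with least element $n_1$ and supremum $n_2\le\infty$, and put $V_\infty=EV_1$. The sequence $V_n(x)$ is a reversed martingale, and
$$E(V_{n_1}(x)-V_{n_2}(x))^2\le\tfrac14(1/n_1-1/n_2)\le\ell^2/4.$$
By Doob's inequality, $E\sup_{n_1\le n\le n_2}|V_n(x)-V_{n_2}(x)|\le\ell$. The same holds at $y$.

If $G_n(p)\in I$, then $V_n(x)<p\le V_n(y)$ by (1). So the values of $p$ contributed to $S(I)$ by this group lie in a random interval of expected length at most $3\ell$. Thus
$$\mu(S(I))\le3N(\ell)\,\ell,$$
and (c) holds.

Conversely, let (c) hold, and take $\Lambda$ and $C$ corresponding to $\varepsilon=1/2$. For $\ell\le1$ let $Z(p,\omega)$ count the cells $(i\ell,(i+1)\ell)$, $0\le i<1/\ell$, whose shadows contain $(p,\omega)$. Then
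$$\int_\Lambda Z\,d\mu\le2C. \tag{7}$$

Suppose (6) fails. Given positive integers $K$ and $M$, choose $\ell$ with $N(\ell)>KM$; necessarily $\ell<1$. Greedy selection gives $n_1<\dots<n_K$ with $b_{n_i}\le\ell$ and $1/n_i-1/n_{i+1}\ge M\ell^2$. Indeed, if the selection stopped earlier, fewer than $K$ intervals of length $M\ell^2$ would cover $\{1/n:b_n\le\ell\}$.

Since $\ell\ge b_{n_i}\ge1/n_i$, Lemma 3 applies. If $M$ is large in terms of $K$, the $K$ points $G_{n_i}(p)$ lie in different cells outside a set of measure $1/4$. Then (7) gives $K/4\le2C$, which is false for large $K$.

It remains to prove the last two assertions. If $b_n\ge cn^{-1/2}$ for all $n$, the set to be covered lies in $[0,\ell^2/c^2]$, so (6) holds. If $b_n$ is nonincreasing and $\ell=b_n$, the set contains $1/k$ for all $k\ge n$. Consecutive such points are at most $n^{-2}\le\ell^2$ apart. Doubling the covering intervals therefore covers $(0,1/n]$, and $N(b_n)\ge1/(2nb_n^2)=n/(2m_n^2)$. ∎

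Efron's bootstrap operates exactly at the critical window. The classical strong consistency theorems for bootstrapped quantiles assume at least a positive density that is continuous near the quantile (Bickel and Freedman, 1981; Singh, 1981; see also Ghosh, Parr, Singh and Babu, 1984). At almost every level, no assumption is needed.

**Corollary:** *Let the $X_i$ be independent with an arbitrary common distribution function $F$, and let $F_n^*$ be the empirical distribution function of a bootstrap sample of size $n$. For almost every $p$, with probability one, the conditional law of $\sqrt n\,(F_n^{*-1}(p)-F_n^{-1}(p))$ converges weakly to the normal law with mean zero and variance $p(1-p)q(p)^2$, which is degenerate if $q(p)=0$.*

*Proof:* The bootstrap quantile has the conditional law of $F_n^{-1}(p+\zeta_nn^{-1/2})$, where $p+\zeta_nn^{-1/2}$ is the $p$-th quantile of an independent uniform sample. The variable $\zeta_n$ is asymptotically normal with mean zero and variance $p(1-p)$. Apply (3), locally uniformly in $t$, with $b_n=n^{-1/2}$. ∎

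*Remark 1.* If $m_n\ge c(n\log\log n)^{1/2}$, the law of the iterated logarithm gives (3) at each point where $Q$ is differentiable. For $m_n=\sqrt n$ that pointwise statement is false, so Theorem 2 cannot be obtained in this way.

To see this, fix $p$. Take $Q=Q_0$ as above, with $B$ the union over large $j$ of the intervals $(p+2^{-j},\,p+2^{-j}(1+(\log j)^{-1/4}))$. Then $q(p)=1$. Infinitely often $G_n(p)-p\ge c(\log\log n/n)^{1/2}$. On its way back to $p$, in steps of size $o(n^{-1/2})$, the sample quantile passes the middle of a component of $B$ whose length is of order $n^{-1/2}(\log\log n)^{1/4}$. Along these times the quotient in (3) tends to $2t$.

*Remark 2.* Condition (6) says how often a short window is tolerated. Let $m_n=n^{1/2}$, except that $m_n=n^{1/4}$ on a set $\mathcal N$. Then (6) holds for $\mathcal N=\{2^{2^j}\}$ and fails for $\mathcal N=\{2^j\}$. In both cases one counts the points of $\mathcal N$ in $[\ell^{-4/3},\ell^{-2})$.

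The condition concerns almost sure convergence only. For all windows in Theorem 2, (3) holds in probability at almost every $p$. Indeed, $G_n(p)-p=O_P(n^{-1/2})$ and $G_n(p)$ has a density of order at most $n^{1/2}$. So $P(G_n(p)\in\Gamma)\to1$ at each density point $p$ of the set $\Gamma$ in (4).

## 3. Universal estimation in the dependent case

Let $\phi(g)$ be the supremum of $|P(A\mid B)-P(A)|$ over $k\ge1$, $A\in\sigma(U_i:i\ge k+g)$ and $B\in\sigma(U_i:i\le k)$ with $P(B)>0$. The sequence is $\phi$-mixing if $\phi(g)\to0$. Put $\sigma_n^2(p)=\operatorname{Var}(nV_n(p))$.

**Theorem 3:** *Let $\{U_i\}$ be $\phi$-mixing, at any rate. Let $b_n$ be nonincreasing, $m_n$ nondecreasing, and $m_n\ge n^\gamma$ for some $\gamma>0$. Then the windows are regular, and they are adequate if and only if*
$$\sup_n\sigma_n(p)/m_n<\infty\quad\text{for almost every }p. \tag{8}$$
*In particular, they are adequate if $\gamma>1/2$.*

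Fractional Gaussian noise of index $H$ is the centred stationary Gaussian sequence $\{Z_i\}$ with $\operatorname{Var}(Z_1+\dots+Z_n)=n^{2H}$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4:** *Let $U_i=\Phi(Z_i)$, where $\{Z_i\}$ is fractional Gaussian noise with $1/2<H<1$. Let $b_n$ be nonincreasing and $m_n/\log n\to\infty$. Then the windows are regular, and they are adequate if and only if $\liminf m_n/n^H>0$.*

We need two lemmas. The first involves no mixing. Put $D_n(p)=\sup_{k\ge n}|V_k(p)-p|$.

**Lemma 4:** *Let the windows be regular and nonincreasing.*

(i) *If $\sup_nED_n(p)/b_n<\infty$ for almost every $p$, the windows are adequate.*

(ii) *If the windows are adequate, then $\{D_n(p)/b_n\}$ is tight for almost every $p$.*

*Proof:* (i) Given $\varepsilon$, choose $K$ and a closed set $\Gamma\subset[0,1]$, containing $0$ and $1$, such that $|\Gamma|>1-\varepsilon$ and $ED_n(p)\le Kb_n$ for all $p\in\Gamma$ and all $n$. Let $\Lambda=\{(p,\omega):p\in\Gamma\}$.

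Let $I=(x,y)$ meet $(0,1)$, and let $n$ be the first index with $b_n\le|I|$. Let $x'$ be the largest point of $\Gamma$ not exceeding $\max(x,0)$, and $y'$ the smallest point of $\Gamma$ not below $\min(y,1)$. If $(p,\omega)\in S(I)$, then $x'<G_k(p)<y'$ for some $k\ge n$. By (1),
$$x'-D_n(x')\le p\le y'+D_n(y').$$
Since $\Gamma\cap(x',y')\subset I$, we get $\mu(\Lambda\cap S(I))\le(1+2K)|I|$.

(ii) Suppose not. Then there are $c>0$ and a set $A$ with $|A|>0$ such that, for every $p\in A$ and every $L$,
$$P(D_n(p)>Lb_n)>c \tag{9}$$
for infinitely many $n$. Take $\Lambda$ and $C$ from Theorem 1(c) with $\varepsilon=c|A|/4$. By (2), and because $m_k\to\infty$, we may shrink $\Lambda$, keeping $\mu(\Lambda)>1-\varepsilon$, so that the following holds for some $n_0$. For $(u,\omega)\in\Lambda$ and $k\ge n_0$, the points $u-1/k$ and $u+2/k$ lie in $(0,1)$, and
$$G_k(u+2/k)-G_k(u-1/k)<b_k. \tag{10}$$

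Fix $L$. For $p\in A$ and large $n\ge n_0$ satisfying (9), put
$$I=(p-b_n,p+b_n),\qquad J=[p-Lb_n,p+Lb_n]\subset(0,1).$$
On the event in (9), $V_k(p)$ lies outside $J$ for some $k\ge n$. It then converges a.s. to $p$, with $|V_k(p)-V_{k-1}(p)|\le1/k$. So for each $u\ne p$ in one half of $J$ there is a $k\ge n$ with $|V_k(p)-u|\le1/k$. By (1),
$$G_k(u-1/k)\le p<G_k(u+2/k).$$
If $(u,\omega)\in\Lambda$, then (10) gives $G_k(u)\in I$, and so $(u,\omega)\in S(I)$. Consequently
$$c|J|/2\le\mu(\Lambda\cap S(I))+\mu((J\times\Omega)\setminus\Lambda)\le C|J|/L+\mu((J\times\Omega)\setminus\Lambda).$$
The intervals $J$ form a Vitali cover of $A$. Summing over a disjoint family that covers almost all of $A$ gives $c|A|/2\le C/L+c|A|/4$. This is false for large $L$. ∎

The inequalities in the second lemma are of a known type (Ibragimov, 1975; Peligrad, 1985). We prove them in the form needed.

**Lemma 5:** *Let $\{U_i\}$ be $\phi$-mixing, $|\psi|\le1$ and $E\psi(U_1)=0$. Put $S_n=\sum_{i\le n}\psi(U_i)$, $M_n=\max_{k\le n}|S_k|$ and $s_n=\max_{k\le n}\|S_k\|_2$. For $\varepsilon>0$ and $r\ge1$, with constants depending only on $\phi$, $\varepsilon$ and $r$,*

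(i) $s_{2^jn}\ll2^{j(1/2+\varepsilon)}s_n$;

(ii) $\|M_n\|_r\ll1+a$ *whenever* $P(M_n>a)\le1/4$;

(iii) $\|M_n\|_r\ll1+s_n$.

*Proof:* Split a sum of at most $2n$ terms into two sums of at most $n$ terms, and shift the second by $g$ places. The correlation of the two sums is then at most $2\phi^{1/2}(g)$. So
$$s_{2n}\le(2+4\phi^{1/2}(g))^{1/2}s_n+2gs_1.$$
Choosing $g$ large and iterating gives (i).

Now fix $g$ with $\phi(g)\le1/4$. Suppose $|S_k|$ first exceeds $x\ge0$ at time $k$. Then $M_n>x+a+g+1$ requires $\max_{k+g<l\le n}|S_l-S_{k+g}|>a$. This has conditional probability at most $1/4+\phi(g)\le1/2$. So $P(M_n>x+a+g+1)\le\frac12P(M_n>x)$, which gives (ii).

Finally, suppose $|S_k|$ first exceeds $8s_n+g$ at time $k\le n$. By Chebyshev's inequality and mixing, $|S_n-S_{\min(k+g,n)}|\le4s_n$ with conditional probability at least $1/2$, and in that case $|S_n|>4s_n$. Hence $P(M_n>8s_n+g)\le2P(|S_n|>4s_n)\le1/8$. Now (iii) follows from (ii). ∎

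*Proof of Theorem 3:* Take $\psi=1_J-|J|$ with $|J|=\eta b_n$. Parts (i) and (iii) of Lemma 5, with $\varepsilon=\gamma/4$, give for fixed $\eta$
$$\|V_n(J)-|J|\,\|_r\ll b_n\,n^{\gamma/4}m_n^{-1/2}\le b_n\,n^{-\gamma/4}.$$
There are $O(n)$ cells. With $r>12/\gamma$, the Borel–Cantelli lemma and Lemma 1 give regularity.

Now take $\psi=1_{(0,p]}-p$. If the bound in (8) holds at $p$, then $s_n\ll m_n$, because $m_n$ is nondecreasing. By Lemma 5 with $\varepsilon=1/4$,
$$ED_n(p)\le\sum_{j\ge0}\frac{EM_{2^{j+1}n}}{2^jn}\ll\frac{1+s_n}{n}\ll b_n. \tag{11}$$
So (8) implies adequacy by Lemma 4(i).

Conversely, let the windows be adequate. By Lemma 4(ii), for almost every $p$ there is an $L$ with $P(D_n(p)>Lb_n)\le1/4$ for all $n$. If $D_n(p)\le Lb_n$, then $|S_k-S_n|\le3Lm_n$ for $n\le k\le2n$. By stationarity, $P(M_n>3Lm_n)\le1/4$. Lemma 5(ii) now gives $\sigma_n(p)\le\|M_n\|_2\ll m_n$.

The last assertion holds because $\sigma_n(p)\ll n^{1/2+\varepsilon}$ for every $\varepsilon>0$. ∎

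*Proof of Theorem 4:* The spectral density of $\{Z_i\}$ is bounded away from zero. So, given the past, $Z_i$ is normal with a fixed positive variance. The conditional densities $g_i$ of the $U_i$ are therefore bounded and Lipschitz on each compact subset of $(0,1)$, with nonrandom constants. By the ergodic theorem, $n^{-1}\sum_{i\le n}g_i\to1$ a.s., uniformly on such sets. Lemmas 1 and 2 give regularity.

Define $S_n$ and $M_n$ with $\psi=1_{(0,p]}-p$. The covariances of $\{Z_i\}$ are positive. The maximal correlation of a normal pair is the modulus of its ordinary correlation, so $ES_n^2\le n^{2H}$. Dyadic decomposition gives
$$\|M_{2^d}\|_2\le\sum_{i=0}^d2^{(d-i)/2}2^{iH}\ll2^{dH}.$$
The first inequality in (11) yields $ED_n(p)\ll n^{H-1}$. Lemma 4(i) proves sufficiency.

Suppose the windows are adequate and $m_n=o(n^H)$ along a subsequence. By Lemma 4(ii), for some $p$ we have $n^{-H}S_n\to0$ in probability along it. Let $W_n=n^{-H}\sum_{i\le n}Z_i$, a standard normal variable. The products $n^{-H}S_nW_n$ are bounded in $L^{3/2}$, so their means tend to zero along the subsequence. But regression of $Z_j$ on $Z_i$ shows that each mean equals $-\Phi'(\Phi^{-1}(p))\ne0$. ∎

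*Remark 3.* With $k\ge2$, $\delta=1/(2k-1)$ and $m=n^{1-\delta}$, the estimator of Babu (1986) is
$$\frac{n^\delta}{m}\sum_{1\le i\le3m\log n}\big(F_n^{-1}(p+i/n)-F_n^{-1}(p)\big)\,h(i/m)e^{-i/m},$$
where $h$ is a polynomial with $\int_0^\infty yh(y)e^{-y}dy=1$. Its window is $3n^{-\delta}\log n$. By Theorem 4, when $H>1-\delta$ no estimator with this window converges $\mu$-a.e. to $q$ for every $F$.

Under $\phi$-mixing at any rate, Lemma 5 and the Borel–Cantelli lemma, applied on a grid of mesh $1/n$, give $\sup_{0<t<1}|G_n(t)-t|\ll n^{-2/5}$ a.s. Wherever $q(p)$ exists, the increments above then equal $(q(p)+o(1))\,i/n+O(n^{-2/5})$, uniformly in $i$. Since $\delta<2/5$, the estimator converges a.s. to $q(p)$.

## 4. Impossibility in the strong mixing case

By Theorem 3, a single estimator serves for all $\phi$-mixing sequences and all $F$. This breaks down under strong mixing, even where density estimation remains possible.

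A stationary sequence is *absolutely regular* if the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge g}$ and the product of their laws tends to zero as $g\to\infty$. This implies strong mixing. Let $\mathcal C$ be the class of strictly stationary, absolutely regular sequences in $[0,1]$ for which the conditional law of $X_1$ given $(X_i)_{i\le0}$ has a density between $1/2$ and $2$ on $[0,1]$.

For each member of $\mathcal C$, $F_n^{-1}\to F^{-1}$ uniformly a.s. Also $1/2\le q\le2$, so estimating $q$ is equivalent to estimating $f\circ F^{-1}$. The estimators in the next theorem are not restricted to any window.

**Theorem 5:** (i) *Let $m_n/\log n\to\infty$. For every member of $\mathcal C$ and almost every $x$,*
$$f_n(x)=\frac{F_n(x+b_n)-F_n(x-b_n)}{2b_n}\to f(x)\quad a.s.$$

(ii) *There are no estimators $T_n$ such that, for every member of $\mathcal C$, $T_n(p)\to q(p)$ in probability for almost every $p$. More precisely, suppose that $T_n\to q$ in $\mu$-measure for every member of $\mathcal C$. Then there is a member under which, for almost every $p$, $T_n(p)$ does not converge even in distribution.*

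*Proof:* (i) The argument follows the idea of Györfi (1981). Let $g_i(x)$ be a stationary, jointly measurable version of the conditional density of $X_i$, so that $Eg_1(x)=f(x)$ for almost every $x$. By Lemma 2,
$$f_n(x)=\frac1n\sum_{i\le n}\frac1{2b_n}\int_{x-b_n}^{x+b_n}g_i+o(1)\quad\text{a.s.}$$
Put
$$R_i(x,\eta)=\sup_{0<b\le\eta}\Big|\frac1{2b}\int_{x-b}^{x+b}g_i-g_i(x)\Big|.$$
By the ergodic theorem, $\limsup|f_n(x)-Eg_1(x)|\le ER_1(x,\eta)$ a.s. As $\eta\to0$, the right side tends to zero for almost every $x$, by Lebesgue's differentiation theorem, Fubini's theorem and bounded convergence.

(ii) Convergence in probability at almost every $p$ implies convergence in $\mu$-measure. So it suffices to prove the second assertion. As in Adams and Nobel (1998), the process is built in stages against the given estimators. At each stage we alter the density on a very small, finely spread set. We then shift the quantiles slowly, so that each of them passes over this set.

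*Step 1: a family of processes.* For a Borel set $B\subset(0,1)$ with $|B|\le1/10$, and for $0\le s\le1$, define a density on $[0,1]$ by
$$f_{B,s}(x)=\frac{2+1_B(x)}{2+|B|}+\frac{s(1-2x)}{10}.$$
It lies between $1/2$ and $2$. Moreover,
$$1/f_{B,s}<0.77\ \text{ on }B,\qquad 1/f_{B,s}>0.9\ \text{ off }B,\qquad\|f_{B,s}-f_{B',s}\|_1\le|B\triangle B'|. \tag{12}$$

Take a finite or infinite list of pairs $(a_l,\theta_l)$, $l\ge1$, with $a_l>0$, $0<\theta_l\le1$ and $A=\sum a_l\le1/2$. Let $\{Y_t\}$ be the stationary Markov chain that moves from $0$ to $l$ with probability $a_l\theta_l$, moves from $l$ to $0$ with probability $\theta_l$, and otherwise stays where it is. Its stationary law is proportional to $(1,a_1,a_2,\dots)$. Given the chain, let the $X_t$ be independent, with density $f_{B,0}$ if $Y_t=0$ and $f_{B,1}$ otherwise.

A stationary, irreducible, aperiodic chain on a countable set is absolutely regular (Bradley, 2005, Section 3). Each $X_t$ is a function of $Y_t$ and of independent noise, so $\{X_t\}$ is absolutely regular too. Its conditional densities are mixtures of $f_{B,0}$ and $f_{B,1}$. Thus it belongs to $\mathcal C$.

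The marginal density is $f_{B,s}$ with $s=A/(1+A)$. Its quantile function $Q_{B,A}(p)$ is jointly continuous in $(A,p)$. Increasing $s$ to $s'$ raises the distribution function at $x$ by $(s'-s)x(1-x)/10$. At $x=Q_{B,A}(p)$ we have $x(1-x)\ge p(1-p)/4$. Since the densities are at most $2$, for $A<A'\le1/2$,
$$Q_{B,A}(p)-Q_{B,A'}(p)\ge(A'-A)\,p(1-p)/180. \tag{13}$$

*Step 2: choice of the parameters.* For $j\ge1$ put
$$\Gamma_j=[2^{-j-1},\,1-2^{-j-1}],\qquad\Delta_j=(\tfrac12-2^{-j},\ \tfrac12-2^{-j-1}).$$
By (13) there is a $d_j>0$ with the following property. For every admissible $B$ and every $p\in\Gamma_j$, the points $Q_{B,A}(p)$, $A\in\Delta_j$, fill an interval of length at least $d_j$.

Start with $B_0=\emptyset$, $A_0=0$ and $n_0=1$. At stage $j$, let $n^*$ be the last sample size chosen so far. Choose a finite union $B_j$ of open intervals with
$$|B_j\triangle B_{j-1}|\le2^{-j}/(10n^*), \tag{14}$$
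such that every subinterval of $(0,1)$ of length $d_j$ meets both $B_j$ and the interior of its complement. This is done by inserting one very short interval, and deleting another, near each point of a fine grid. By (14), $|B_j|\le1/10$.

By continuity and the compactness of $\Gamma_j$, there are finitely many values $A\in\Delta_j$ such that, for each $p\in\Gamma_j$, one of them puts $Q_{B_j,A}(p)$ in $B_j$ and another puts it in the interior of the complement. Append these values, in increasing order, to the list $A_0<A_1<\cdots$. Call their indices the indices of stage $j$.

For each such index $i$ in turn, set
$$a_i=A_i-A_{i-1},\qquad\theta_i=2^{-i}/n_{i-1}.$$
Let $P_i$ be the law of the process built from $B_j$ and $(a_l,\theta_l)_{l\le i}$, and let $q_i$ be the derivative of its quantile function. By hypothesis we can choose $n_i>n_{i-1}$ so that
$$\int_0^1P_i\big(|T_{n_i}(p)-q_i(p)|>0.05\big)\,dp\le2^{-i}. \tag{15}$$

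*Step 3: the limit process.* By (14), the indicators of the $B_j$ converge in $L^1$ to the indicator of a set $B$ with $|B|\le1/10$. Let $P_\infty$ be the law of the member of $\mathcal C$ built from $B$ and the whole list $(a_l,\theta_l)$.

Let $i$ be an index of stage $j$, and couple $P_i$ with $P_\infty$. The two chains can be started in the same state, except with probability at most $\sum_{l>i}a_l$. At each step they can be kept together, except with probability at most $\sum_{l>i}\theta_l$. While they agree, (12) lets us make each pair of observations equal, except with probability at most $|B_j\triangle B|$. So the total variation distance between the two laws of $(X_1,\dots,X_{n_i})$ is at most
$$\sum_{l>i}a_l+n_i\sum_{l>i}\theta_l+n_i|B_j\triangle B|\le2^{-j}+2^{-i}+2^{-j}.$$

By (15), the integrands there are summable over $i$ for almost every $p$. For such $p$,
$$P_\infty\big(|T_{n_i}(p)-q_i(p)|>0.05\big)\to0.$$
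Every $p\in(0,1)$ lies in $\Gamma_j$ for all large $j$. By (12), each such stage has an index with $q_i(p)<0.77$ and another with $q_i(p)>0.9$. Hence, for almost every $p$,
$$\limsup_nP_\infty(T_n(p)<0.82)=1=\limsup_nP_\infty(T_n(p)>0.85).$$
This excludes convergence in distribution. ∎

*Remark 4.* The process in Theorem 5(ii) depends on the estimators, and we have no control over its mixing rate.

Estimators that converge in measure throughout $\mathcal C$ do exist. Truncate $f_n$ to $[1/2,2]$ on $[0,1]$ and normalize it. This gives a density $\tilde f_n$ with quantile function $\tilde Q_n$. By (i), a.s. $\tilde f_n\to f$ in $L^1$ and $\tilde Q_n\to Q$ uniformly. For any continuous $c$,
$$\|\tilde f_n\circ\tilde Q_n-f\circ Q\|_1\le4\|\tilde f_n-c\|_1+\|c\circ\tilde Q_n-c\circ Q\|_\infty+2\|f-c\|_1,$$
so the left side tends to zero. Thus over $\mathcal C$ the density quantile function can be estimated in the mean, but, unlike the density, it cannot be estimated at almost every point.
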